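\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm,fullpage}

\newcommand{\E}{\mathrm{E}}
\newcommand{\bl}[1]{{\mathbf #1}}
\newcommand{\mc}[1]{{\mathcal #1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Exact tests of row covariance in the presence of\\ heteroscedasticity and column covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A test of dependence among the rows of a data matrix should not reject merely because the rows have unequal variances. In the matrix normal regression model, we ask for a test whose type I error rate is exactly constant in the row variances, and whose power depends on neither the regression coefficients nor the column covariance. We show that the answer depends on the number of columns. With one column and $n$ rows, non-trivial tests cease to exist once a generic design has about $n/2$ regressors, and with two columns they do not exist beyond $3n/4$. With three or more columns they exist up to about $n-\sqrt{2n}$ regressors, within two of the point at which the hypothesis becomes unidentifiable. The reason is an integral identity for three-dimensional subspaces, which applies to any linear hypothesis about the row covariance. From this identity we construct a test that is exact in finite samples and is asymptotically as powerful as the best residual-based test that knows the column covariance. We also determine, for every linear hypothesis about a normal covariance matrix and every sample size, whether a non-trivial similar test exists.
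\end{abstract}

\section{Introduction}

A standard model for a data matrix $\bl Y\in\mathbb R^{n\times p}$ with dependence along both margins is the matrix normal regression model
\begin{equation}
\bl Y\sim N_{n\times p}(\bl X\bl B^T,\Sigma\otimes\Psi).
\label{eqn:model}
\end{equation}
Here $\bl X$ is a known $n\times q$ matrix of rank $q<n$, while the coefficients $\bl B$, the column covariance $\Sigma$ and the row covariance $\Psi$ are unknown. Both covariance matrices are positive definite. Independent units need not be equally variable, so the hypothesis of independent rows is
\[
H:\Psi\text{ is diagonal}\qquad\text{versus}\qquad K:\Psi\text{ is not diagonal}.
\]
A test is a measurable function $\phi(\bl Y)\in[0,1]$. It is \emph{similar} if its power equals a given $\alpha\in(0,1)$ throughout $H$, and \emph{trivial} if its power is constant over the whole model. \citet{efron_2009} used the word ``leakage'' for the effect of $\Sigma$ on statistics intended to measure $\Psi$. Accordingly, we call a test \emph{leakage-free} if it is similar and its power at every $\Psi$ does not depend on $(\bl B,\Sigma)$.

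The tests of \citet{efron_2009}, \citet{muralidharan_2010} and \citet{chen_liu_2018} address the narrower hypothesis $\Psi=\bl I$. \citet{hoff_2016} characterized the invariant tests of that hypothesis, and closed by asking how $H$ might be tested. As he observed, the difficulty is that rescaling the rows, which would remove the variances, does not preserve the mean model.

Several methods give partial answers. A quadratic form in the residuals whose matrix has zero diagonal has mean zero under $H$. Such forms underlie asymptotic procedures that are robust to heteroscedasticity \citep{kelejian_prucha_2010,kline_2020}, but their null distributions depend on the variances. Exact tests can be based on sign changes, applied to single observations when the mean is known \citep{dufour_1981}, or otherwise to statistics from disjoint blocks of rows. For related methods see \citet{canay_2017} and \citet{halkiewicz_2026}. A design in general position allows only $k\le n/(q+1)$ blocks with nonzero residuals, and a sign-change test based on them has power at most $2^{k-1}\alpha$. Finally, \citet{wijsman_1958} and \citet{linnik_1968} constructed similar tests in exponential families with polynomial constraints. Their method requires a sufficient statistic with a density, as is available here if $\Sigma$ is known and $p\ge n-q$.

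In this article we show that three columns are enough to eliminate all of the nuisance parameters, and that two in general are not. Let $r=n-q$. For almost every design $\bl X$, our results on non-trivial leakage-free tests are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
columns & tests exist if & tests do not exist if\\
\hline
$p=1$ & $n\ge 2q+2$ & $n<2q+2$\\
$p=2$ & $n\ge 2q+2$ & $q\ge 3n/4$\\
$p\ge3$ & $(r-1)(r-2)/2>n$ & $r(r+1)/2\le n$\\
\hline
\end{tabular}
\end{center}
In the next section we derive the identity behind the last line of the table. In Section 3 we give a necessary and sufficient condition for the existence of similar tests of an arbitrary linear covariance hypothesis when $\Sigma$ is known, and obtain the first two lines from it. In Section 4 we show that exactness is compatible with full efficiency. We construct a leakage-free test that attains the asymptotic power envelope as $p\to\infty$ with $p/n\to0$, even if the regressors use up most of the degrees of freedom. Section 5 discusses non-Gaussian errors and the cases that remain open.

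Throughout, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, $|\cdot|$ is the Euclidean norm, and $\circ$ is the entrywise product. Orthogonality and projections of symmetric matrices refer to the trace inner product. Integrals over spheres and over the orthogonal group $\mc O_k$ are with respect to the uniform probability measure.

\section{Invariant statistics from three columns}

\subsection{Reduction to a linear hypothesis}

Let $\bl P=\bl I-\bl X(\bl X^T\bl X)^{-1}\bl X^T$. As in \citet{hoff_2016}, choose an $r\times n$ matrix $\bl H$ with $\bl H^T\bl H=\bl P$ and $\bl H\bl H^T=\bl I_r$, so that
\[
\bl H\bl Y\sim N_{r\times p}(\bl 0,\Sigma\otimes\Omega),\qquad \Omega=\bl H\Psi\bl H^T .
\]
The usual Hunt--Stein argument shows that we lose nothing by working with these residuals.

\begin{lemma}
If the power of $\phi$ does not depend on $\bl B$, then some test based on $\bl H\bl Y$ has the same power function.
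\label{lem:reduce}
\end{lemma}

\begin{proof}
Let $\phi_s(\bl Y)$ be the average of $\phi(\bl Y+s\bl X\bl N^T)$ over a $p\times q$ standard normal matrix $\bl N$. Then $\phi_s$ has the same power as $\phi$. The total variation distance between $s\bl N$ and a fixed translate of it tends to zero as $s\to\infty$, so $\phi_s(\bl Y)-\phi_s(\bl P\bl Y)\to0$ for each $\bl Y$. The power of $\phi_s(\bl P\bl Y)$ therefore converges to that of $\phi$. Now take a weak$^*$ limit of the functions $\phi_s(\bl H^T\cdot)$ along a subsequence.
\end{proof}

Let $\bl h_1,\dots,\bl h_n$ be the columns of $\bl H$. As $\Psi$ ranges over the null hypothesis, $\Omega$ ranges over a relatively open subset of
\begin{equation}
\mc L=\spn\{\bl h_1\bl h_1^T,\dots,\bl h_n\bl h_n^T\}.
\label{eqn:L}
\end{equation}
Power functions are analytic in $\Omega$, so a similar test based on $\bl H\bl Y$ has power $\alpha$ at every positive definite $\Omega\in\mc L$. Our problem is thus a case of testing
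\begin{equation}
H:\Omega\in\mc L\quad\text{in the model}\quad \bl Y\sim N_{r\times p}(\bl 0,\Sigma\otimes\Omega),
\label{eqn:linear}
\end{equation}
where $\mc L$ is a linear space of symmetric matrices containing a positive definite matrix. We treat (\ref{eqn:linear}) in general. Other cases include stationarity, prescribed zeros in $\Omega$, and variance components models.

\subsection{An expectation identity}

Let $r\ge3$. To each two-dimensional subspace $\mc Z$ of $\mathbb R^r$, which we call a plane, assign a symmetric matrix $\bl C(\mc Z)$ such that $\bl C(\mc Z)\bl z=\bl 0$ for all $\bl z\in\mc Z$. Assume that the assignment is bounded and measurable. For an $r\times3$ matrix $\bl Y$ of full rank with column space $\mc U$, define
\begin{equation}
t(\bl Y)=\int_{\{\bl e\in\mc U:\,|\bl e|=1\}}\bl e^T\bl C(\mc U\cap\bl e^\perp)\,\bl e\ d\bl e .
\label{eqn:t}
\end{equation}
This statistic is bounded by $\sup_{\mc Z}\|\bl C(\mc Z)\|$. It is also invariant under right multiplication of $\bl Y$ by a nonsingular matrix. The next lemma shows that it is nevertheless an average of functions that are exactly quadratic in one column. Write $v(\bl y_1,\bl y_2)$ for the area of the parallelogram spanned by $\bl y_1$ and $\bl y_2$.

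\begin{lemma}
Let $f(\bl y_1,\bl y_2,\bl y_3)=\bl y_3^T\bl C(\spn\{\bl y_1,\bl y_2\})\bl y_3/v(\bl y_1,\bl y_2)$. Then
\[
t(\bl Y)=\int_{\mc O_3}f(\bl Y\bl O)\,d\bl O .
\]
\label{lem:jacobian}
\end{lemma}

\begin{proof}
Identify $\mc U$ with $\mathbb R^3$ by an orthonormal basis, so that $\bl Y$ becomes a nonsingular $3\times3$ matrix. Let $\bl M=(\bl Y^T)^{-1}$, and let $\bl w$ be the third column of $\bl O$. The first two columns of $\bl Y\bl O$ span the plane with unit normal $\bl e=\bl M\bl w/|\bl M\bl w|$. The third column has component $\bl e^T\bl Y\bl w=1/|\bl M\bl w|$ along this normal. The area spanned by the first two is therefore $|\det\bl Y|\,|\bl M\bl w|$, and
\[
f(\bl Y\bl O)=\bl e^T\bl C(\mc U\cap\bl e^\perp)\bl e\times\frac{|\det\bl M|}{|\bl M\bl w|^3}.
\]
The second factor is the Jacobian of the bijection $\bl w\mapsto\bl e$ of the unit sphere in $\mathbb R^3$.
\end{proof}

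This Jacobian is the one that gives the angular Gaussian density \citep{tyler_1987}. In dimension $k$ its denominator is $|\bl M\bl w|^k$, so the match with a quadratic form is special to $k=3$.

\begin{theorem}
If $\bl Y\sim N_{r\times3}(\bl 0,\Sigma\otimes\Omega)$, then
\[
\E[t(\bl Y)]=\E\left[\frac{\tr\big(\bl C(\spn\{\bl y_1,\bl y_2\})\,\Omega\big)}{v(\bl y_1,\bl y_2)}\right],
\]
where on the right $\bl y_1$ and $\bl y_2$ are independent $N_r(\bl 0,\Omega)$ vectors. In particular, if $\bl C(\mc Z)\in\mc L^\perp$ for all $\mc Z$, then $\E[t(\bl Y)]=0$ for all $\Sigma$ and all $\Omega\in\mc L$.
\label{thm:identity}
\end{theorem}

\begin{proof}
By invariance we may take $\Sigma=\bl I$. Then $\bl Y\bl O$ has the same distribution as $\bl Y$, and Lemma \ref{lem:jacobian} gives $\E[t(\bl Y)]=\E[f(\bl Y)]$. Integrating over the third column gives the result. Fubini's theorem applies because $v$ is at least a constant times a product of independent $\chi_r$ and $\chi_{r-1}$ variables, so that $\E[1/v]<\infty$.
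\end{proof}

\subsection{Existence of leakage-free tests}

The null distribution of $t$ will generally depend on $\Omega$. However, a bounded statistic with constant mean is all that is needed for a similar test.

\begin{theorem}
If $p\ge3$ and $\dim\mc L<(r-1)(r-2)/2$, then (\ref{eqn:linear}) has a non-trivial leakage-free test at every level $\alpha$. The test depends only on the span of the first three columns.
\label{thm:exist}
\end{theorem}

\begin{proof}
The symmetric matrices that annihilate a plane $\mc Z$ form a space of dimension $(r-1)(r-2)/2$. Its intersection with $\mc L^\perp$ is therefore nonzero. Let $\Pi_{\mc Z}$ be the projection onto this intersection. The matrices $\Omega$ such that $\Pi_{\mc Z}\Omega=\bl 0$ for almost all $\mc Z$ form a linear space. It is a proper subspace, since otherwise $\Pi_{\mc Z}$ would vanish on a basis for almost all $\mc Z$.

Choose a positive definite $\Omega_1$ outside this subspace. Apply (\ref{eqn:t}) to the first three columns with $\bl C(\mc Z)=\Pi_{\mc Z}\Omega_1/\|\Omega_1\|_F$, and set
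\[
\phi=\alpha+\min(\alpha,1-\alpha)\,t .
\]
Since $|t|\le1$, this is a test, and by Theorem \ref{thm:identity} it is leakage-free. Its power at $\Omega_1$ exceeds $\alpha$, because $\tr(\bl C(\mc Z)\Omega_1)=\|\Pi_{\mc Z}\Omega_1\|_F^2/\|\Omega_1\|_F$.
\end{proof}

\begin{corollary}
Consider testing that $\Psi$ is diagonal in model (\ref{eqn:model}), with $p\ge3$.
\begin{enumerate}
\item[(a)] If $(r-1)(r-2)/2>n$, then non-trivial leakage-free tests exist for every $\bl X$. Moreover, given a non-diagonal $\Psi$, for almost every $\bl X$ one of them has power greater than $\alpha$ at $\Psi$.
\item[(b)] If $r(r+1)/2\le n$, then for almost every $\bl X$ all leakage-free tests are trivial.
\end{enumerate}
\label{cor:three}
\end{corollary}

\begin{proof}
The first claim in (a) holds because the space (\ref{eqn:L}) has dimension at most $n$. For the second, let the rows of an $(r-2)\times n$ matrix $\bl F$ span the orthogonal complement of $\spn(\bl X)+\bl H^T\mc Z$, and let $\bl f_1,\dots,\bl f_n$ be its columns. Then $\Pi_{\mc Z}(\bl H\Psi\bl H^T)\ne\bl 0$ whenever $\bl F\Psi\bl F^T,\bl f_1\bl f_1^T,\dots,\bl f_n\bl f_n^T$ are linearly independent. Independence fails on an algebraic set of matrices $\bl F$. By Fubini's theorem it is therefore enough to find one $\bl F$ for which it holds.

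Suppose that $\psi_{12}\neq0$. Rank-one matrices span the symmetric matrices, so we can choose the $\bl f_i$ to make $\bl f_1\bl f_2^T+\bl f_2\bl f_1^T,\bl f_1\bl f_1^T,\dots,\bl f_n\bl f_n^T$ independent. Now replace each $\bl f_i$ by $s_i\bl f_i$. Modulo the span of the $\bl f_i\bl f_i^T$, the matrix $\bl F\Psi\bl F^T$ is a polynomial in $(s_1,\dots,s_n)$ with a nonzero coefficient of $s_1s_2$. It is thus nonzero for some nonzero $s_1,\dots,s_n$.

In (b), the space $\mc L$ contains all symmetric $r\times r$ matrices for almost every $\bl X$, and the result follows from Lemma \ref{lem:reduce}.
\end{proof}

For each $n$, at most two values of $q$ are covered by neither (a) nor (b). When $p=3$ the tests in (a) are functions of the maximal invariant statistic of \citet{hoff_2016}.

\section{Tests based on one or two columns}

Could some other construction succeed with fewer columns? In general it cannot, even if $\Sigma$ is known and invariance is not required.

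\subsection{Similar tests of linear hypotheses}

If $\Sigma$ is known we may take $\Sigma=\bl I$. The columns in (\ref{eqn:linear}) are then a sample of size $p$ from $N_r(\bl 0,\Omega)$, and the existence question has a complete answer.

\begin{theorem}
Consider testing $\Omega\in\mc L$ from $p$ independent $N_r(\bl 0,\Omega)$ observations.
\begin{enumerate}
\item[(a)] If $p\ge3$, a non-trivial similar test exists if and only if $\mc L^\perp\ne\{\bl 0\}$.
\item[(b)] If $p\in\{1,2\}$, a non-trivial similar test exists if and only if $\mc L^\perp$ contains a nonzero matrix with at most $p$ positive and at most $p$ negative eigenvalues.
\end{enumerate}
\label{thm:similar}
\end{theorem}

The main part of the proof is necessity in (b). It uses a cutoff argument of the Beurling--Pollard type from the theory of spectral synthesis \citep[see][]{domar_1971}.

\begin{proof}
For sufficiency we need a bounded statistic whose mean vanishes on $\mc L$ but not everywhere. In (a), let $\bl C\in\mc L^\perp$ be nonzero, and let $\bl Y$ consist of the first three observations. Average
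\[
f(\bl y_1,\bl y_2,\bl y_3)=\bl y_3^T\bl C\bl y_3\times1(|\bl y_1|^2+|\bl y_2|^2\le1)
\]
over the matrices $\bl Y\bl O$, $\bl O\in\mc O_3$. The mean of this average is a positive multiple of $\tr(\bl C\Omega)$. The indicator vanishes unless $\|\bl Y\|^2(1-x^2)\le1$, where $x$ is the inner product of the third column of $\bl O$ with the leading right singular vector of $\bl Y$. As $x$ is uniform on $[-1,1]$, this event has probability at most $\|\bl Y\|^{-2}$. The average is therefore bounded by $\|\bl C\|$. Necessity in (a) is clear.

In (b), a matrix of the stated kind can be written as $\bl C=\Xi_1\Xi_1^T-\Xi_2\Xi_2^T$ with $\Xi_1,\Xi_2\in\mathbb R^{r\times p}$. The characteristic function of $\bl Y$ is
\[
u_\Omega(\Xi)=\exp(-\tr(\Omega\Xi\Xi^T)/2).
\]
Hence $\cos\tr(\Xi_1^T\bl Y)-\cos\tr(\Xi_2^T\bl Y)$ has mean zero exactly when $\tr(\bl C\Omega)=0$.

Now suppose that $p\le2$, that $\mc L^\perp$ contains no such matrix, and that $\phi$ is similar. Write a Schwartz function on $\mathbb R^{r\times p}$ as $u(\Xi)=\int e^{i\tr(\Xi^T\bl Y)}\hat u(\bl Y)\,d\bl Y$, and put
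\[
T(u)=\int(\phi-\alpha)\hat u,\qquad \|u\|_*=\int|\hat u| .
\]
Then $|T(u)|\le\|u\|_*$, and the power of $\phi$ is $\alpha+T(u_\Omega)$. The norm $\|u\|_*$ is unchanged by nonsingular linear changes of variable. For functions supported in a fixed ball, it is bounded by a constant times the suprema of finitely many derivatives.

Call $u$ \emph{radial} if it is smooth, has compact support, and satisfies $u(\Xi\bl O)=u(\Xi)$ for all $\bl O\in\mc O_p$. Each $u_\Omega$ is a limit of radial functions in the Schwartz topology. It therefore suffices to show that $T(u)=0$ for radial $u$, which we do in three steps. Let $\pi$ be the projection onto $\mc L$, and let $\mu(\Xi)=\pi(\Xi\Xi^T)$.

\emph{Step 1: $T(F(\mu))=0$ for every smooth, compactly supported $F$ on $\mc L$.} The function $\Omega\mapsto T(u_\Omega)$ is holomorphic on the set of $\Omega\in\mc L+i\mc L$ with positive definite real part. It vanishes at the real points, and hence on the whole set. Fix a positive definite $\Omega_0\in\mc L$. Fourier inversion applied to $F(\bl S)e^{\tr(\Omega_0\bl S)/2}$ gives a Schwartz function $g$ on $\mc L$ such that
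\[
F(\mu(\Xi))=\int_{\mc L}g(\Theta)\,u_{\Omega_0+i\Theta}(\Xi)\,d\Theta .
\]
The Schwartz seminorms of $u_{\Omega_0+i\Theta}$ grow polynomially in $\Theta$, so $T$ may be applied under the integral.

\emph{Step 2: matching $u$ on one rank at a time.} Let $\mc C_j$ be the cone of positive semidefinite matrices of rank at most $j$. By assumption $\pi$ is injective on $\mc C_p$. It is also proper there, since $\pi(\bl S)$ determines $\tr(\Omega_0\bl S)$. For $1\le j\le p$, a tangent vector to the manifold $\mc C_j\setminus\mc C_{j-1}$ has the form $\bl U\bl W^T+\bl W\bl U^T$ with $\bl U,\bl W\in\mathbb R^{r\times j}$. Such a matrix has at most $j$ eigenvalues of each sign, so $\pi$ is an immersion on this manifold. Thus $\pi$ embeds $\mc C_j\setminus\mc C_{j-1}$ as a closed submanifold of the open set $\mc L\setminus\pi(\mc C_{j-1})$.

Suppose that $u$ is radial and vanishes near the matrices of rank less than $j$. Then $u$ defines a smooth function of compact support on this submanifold. Extend it to a smooth function $F$ of compact support in $\mc L\setminus\pi(\mc C_{j-1})$. The radial function $u-F(\mu)$ still vanishes near the matrices of rank less than $j$, and it also vanishes on those of rank $j$. By Step 1, subtracting $F(\mu)$ does not change $T(u)$.

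\emph{Step 3: cutting off the lower ranks.} Let $\kappa:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$, and zero outside $[-2,2]$. Let $u$ be radial. By Step 1 we may assume that $u(\bl 0)=0$. Rescaling then gives
\[
\|u(\Xi)\,\kappa(\|\Xi\|_F^2/\epsilon^2)\|_*=\|u(\epsilon\Xi)\,\kappa(\|\Xi\|_F^2)\|_*=O(\epsilon).
\]
It is therefore enough to consider $u$ vanishing near the origin. By Step 2 with $j=1$, we may assume that $u$ also vanishes on all matrices of rank one. If $p=1$ the proof is complete.

If $p=2$, let $u_\epsilon=u\,\kappa(\det(\Xi^T\Xi)/\epsilon^2)$. Step 2 with $j=2$ gives $T(u-u_\epsilon)=0$, so it remains to show that $\|u_\epsilon\|_*\to0$. On the support of $u_\epsilon$, the larger singular value of $\Xi$ is bounded away from zero and infinity, and the smaller one is $O(\epsilon)$. Take $\lceil1/\epsilon\rceil$ equally spaced unit vectors $\bl w_l\in\mathbb R^2$, and put
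\[
\kappa_l(\Xi)=\kappa\big(|\Xi\bl w_l|^2/(M\epsilon)^2\big).
\]
For a large enough constant $M$ we have $\sum_l\kappa_l\ge1$ on the support of $u_\epsilon$. Thus $u_\epsilon$ is the sum of the pieces $u_\epsilon\kappa_l/\sum_{l'}\kappa_{l'}$.

Consider one piece. Rotate so that $\bl w_l=(0,1)^T$, and write $\Xi=(\xi,\epsilon\zeta)$. In the variables $(\xi,\zeta)$ the piece is supported in a fixed ball. Only the $O(1)$ vectors $\bl w_{l'}$ within $O(\epsilon)$ of $\pm\bl w_l$ contribute to its denominator. For these, $\Xi\bl w_{l'}/\epsilon$ is linear in $(\xi,\zeta)$ with bounded coefficients. Also, $\det(\Xi^T\Xi)/\epsilon^2=v(\xi,\zeta)^2$ is a fixed polynomial. All of the cutoff factors therefore have derivatives bounded uniformly in $\epsilon$.

Finally, $u(\xi,\epsilon\zeta)$ is even in $\zeta$ and vanishes at $\zeta=0$. It is thus $O(\epsilon^2)$, as is each of its derivatives in $(\xi,\zeta)$. Each piece has norm $O(\epsilon^2)$, and summing over the pieces gives $\|u_\epsilon\|_*=O(\epsilon)$.
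\end{proof}

For example, the hypotheses $\omega_{11}=\omega_{22}$, $\ \omega_{11}=\omega_{22}+\omega_{33}$ and $\omega_{11}=\omega_{22}+\omega_{33}+\omega_{44}$ require one, two and three observations, respectively. No linear hypothesis, in any dimension, requires more. The proof shows where the change occurs: for $p=3$, the last step would involve about $\epsilon^{-2}$ pieces of size $\epsilon^2$.

\subsection{Heteroscedastic regression model}

\begin{corollary}
Consider testing that $\Psi$ is diagonal in model (\ref{eqn:model}).
\begin{enumerate}
\item[(a)] If $p=1$, a non-trivial leakage-free test exists if and only if $\bl X$ has two disjoint sets of rows, each of which is linearly dependent. For $\bl X$ in general position, this means $n\ge2q+2$. The condition is sufficient for every $p$.
\item[(b)] If $p=2$ and $q\ge3n/4$, then for almost every $\bl X$ all leakage-free tests are trivial.
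\end{enumerate}
\label{cor:few}
\end{corollary}

\begin{proof}
By Lemma \ref{lem:reduce}, the condition in Theorem \ref{thm:similar}(b) is necessary for a non-trivial leakage-free test. A nonzero element of $\mc L^\perp$ is indefinite, because $\bl I\in\mc L$. For $p=1$ the condition therefore says that $\mc L^\perp$ contains $\bl a\bl b^T+\bl b\bl a^T$ for some nonzero $\bl a$ and $\bl b$. By (\ref{eqn:L}), this means that $\bl H^T\bl a$ and $\bl H^T\bl b$ have disjoint supports. Since the range of $\bl H^T$ consists of the linear relations among the rows of $\bl X$, this is the condition in (a).

Conversely, given such $\bl a$ and $\bl b$, consider the sign of $(\bl a^T\bl H\bl y_1)(\bl b^T\bl H\bl y_1)$, where $\bl y_1$ is the first column of $\bl Y$. Its distribution does not depend on $(\bl B,\Sigma)$, and its mean is zero exactly when $\bl a^T\Omega\bl b=0$.

For (b), the symmetric $r\times r$ matrices $\bl C$ of rank at most four and norm one form a semialgebraic set of dimension at most $4r-1$. For each such $\bl C$, the equations $\bl h_i^T\bl C\bl h_i=0$, $i=1,\dots,n$, define a set of $r\times n$ matrices of dimension at most $n(r-1)$. The union of these sets has dimension less than $nr$ when $n\ge4r$, that is, when $q\ge3n/4$. Membership in the union depends only on the row space of the matrix. Hence for almost every $\bl X$, the space $\mc L^\perp$ contains no nonzero matrix of rank at most four.
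\end{proof}

The condition in (a) says that a vector $\xi\in\mathbb R^r$ cannot always be recovered up to sign from the numbers $|\bl h_i^T\xi|$. In the language of \citet{balan_2006}, a single column yields a test precisely when the frame $\bl h_1,\dots,\bl h_n$ fails to allow reconstruction without phase.

\section{An exact and asymptotically efficient test}

The test in Theorem \ref{thm:exist} has power at most $2\alpha$. To obtain a powerful test we use the columns three at a time and accumulate the evidence in a bounded martingale. The test is directed at alternatives of the form
\begin{equation}
\Psi=\bl D^{1/2}(\bl I+\bl A)\bl D^{1/2}.
\label{eqn:alt}
\end{equation}
Here $\bl D=\diag(d_1,\dots,d_n)$ is unknown, and $\bl A$ is a symmetric matrix with zero diagonal that is known up to a positive multiple. For example, $\bl A$ might describe spatial proximity or shared batches. We assume $5\le p\le r$. If $p>r$, the test can be applied to a fixed subset of the columns.

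\subsection{Construction of the test}

For a subspace $\mc V\subset\mathbb R^n$, let $\mc N(\mc V)$ be the space of symmetric $n\times n$ matrices that have zero diagonal and annihilate $\mc V$. Write $\bl C[\mc V]$ for the projection of $\bl C$ onto $\mc N(\mc V)$. Let $\mc V_j$ be the span of the columns of $\bl X$ and the first $j$ columns of $\bl Y$. Define
\[
\bl A_{\bl D}=\bl A[\spn(\bl D^{-1/2}\bl X)],\qquad
\bl C_{\bl D}=\sqrt{3/2}\ \bl D^{-1/2}\bl A_{\bl D}\bl D^{-1/2}/\|\bl A_{\bl D}\|_F ,
\]
with $\bl C_{\bl D}=\bl 0$ if $\bl A_{\bl D}=\bl 0$. The matrix $\bl A_{\bl D}$ is the part of $\bl A$ that is confounded with neither the mean nor the variances. Note that $\bl C_{\bl D}$ belongs to $\mc N(\mc V_0)$ and does not depend on the scale of $\bl A$.

\paragraph{Pilot estimate.}
Let $p_0=\lceil p^{1/3}\rceil$, let $\bl R_0$ consist of the first $p_0$ columns of $\bl P\bl Y$, and let $\bl G_0=\bl R_0(\bl R_0^T\bl R_0)^{-1}\bl R_0^T$. Put
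\[
\hat{\bl d}=(r/p_0)(\bl P\circ\bl P)^{-}\diag(\bl G_0),
\]
where the superscript denotes the Moore--Penrose inverse. This is an invariant version of the variance estimator of \citet{rao_1970}. Truncate its entries to the interval $[1/\log p,\log p]$, let $\hat{\bl D}$ be the resulting diagonal matrix, and set $\hat{\bl C}=\bl C_{\hat{\bl D}}$.

\paragraph{Bounded increments.}
Let $m=\lfloor(p-p_0)/3\rfloor$ and $\tau=m^{1/4}$. For $k=1,\dots,m$, let $\mc V=\mc V_{p_0+3k-3}$. For a plane $\mc Z\subset\mc V^\perp$ with projection matrix $\bl P_{\mc Z}$, set $\bl C_k(\mc Z)=r\,\hat{\bl C}[\mc V+\mc Z]$ if
\begin{equation}
r\,\|\bl P_{\mc Z}\hat{\bl C}[\mc V]\bl P_{\mc Z}\|\le\tau
\quad\text{and}\quad
r\,\|\hat{\bl C}[\mc V+\mc Z]-(\bl I-\bl P_{\mc Z})\hat{\bl C}[\mc V](\bl I-\bl P_{\mc Z})\|\le\tau ,
\label{eqn:trunc}
\end{equation}
and set $\bl C_k(\mc Z)=\bl 0$ otherwise. Project the next three columns of $\bl Y$ onto $\mc V^\perp$, and let $t_k$ be the statistic (\ref{eqn:t}) computed from these projections and $\bl C_k$.

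Truncating $t_k$ itself would disturb its null mean. The truncation (\ref{eqn:trunc}) involves only the plane $\mc Z$, and so it does not. The next lemma shows that it still bounds the statistic.

\begin{lemma}
For each $k$, $|t_k|\le4\tau$. Under $H$, the conditional mean of $t_k$ given the first $p_0+3k-3$ columns is zero.
\label{lem:increment}
\end{lemma}

\begin{proof}
Given the earlier columns, the conditional means of the next three lie in $\mc V$. Their projections onto $\mc V^\perp$ are thus mean-zero matrix normal, with row covariance equal to the compression of $\Psi$ to $\mc V^\perp$. The matrix $\bl C_k(\mc Z)$ annihilates $\mc V+\mc Z$, and $\tr(\bl C_k(\mc Z)\Psi)=0$ for diagonal $\Psi$. The second claim now follows from Theorem \ref{thm:identity}.

For the first, let $\mc U$ be the span of the three projections, and let $\bl S$ be the compression of $r\hat{\bl C}[\mc V]$ to $\mc U$. Let $\beta$ be the probability, for a uniform unit vector $\bl e\in\mc U$, that the compression of $\bl S$ to $\mc U\cap\bl e^\perp$ has norm at most $\tau$. By (\ref{eqn:trunc}),
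\[
|t_k|\le\tau+\beta\|\bl S\| .
\]
We may assume that $\beta>0$ and $\|\bl S\|\ge2\tau$. Changing basis and sign if necessary, write $\bl S=\diag(\lambda_1,\lambda_2,\lambda_3)$ with $\|\bl S\|=\lambda_1\ge\lambda_2\ge\lambda_3$. Eigenvalue interlacing gives $|\lambda_2|\le\tau$, and hence $\lambda_3\le\tau$.

The vectors $(e_2,-e_1,0)$ and $(e_3,0,-e_1)$ are orthogonal to $\bl e$. On the event that defines $\beta$ we therefore have
\[
e_2^2\le2\tau/\lambda_1\quad\text{and}\quad|\lambda_3+(\lambda_1-\lambda_3)x|\le\tau,\qquad\text{where } x=e_3^2/(e_1^2+e_3^2).
\]
The second inequality confines $x$ to an interval of length at most $4\tau/\lambda_1$. Now $e_2$ is uniform on $[-1,1]$ and independent of $x$. The distribution of $x$ is beta$(1/2,1/2)$, which gives probability at most $\sqrt\ell$ to an interval of length $\ell$. Hence $\beta\le\sqrt8\,\tau/\lambda_1$, which proves the bound.
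\end{proof}

\paragraph{The test function.}
Let $s_k=(t_1+\dots+t_k)/\sqrt m$ and $z=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. We would like to reject when $s_m>z$, but that test need not be similar. We therefore approximate its indicator by a martingale, using the heat-equation hedging strategy familiar from \citet{shafer_vovk_2001}. For $0\le a<1$ let
\[
g(a,x)=\Phi\big((x-z)/\sqrt{1-a}\big),
\]
which satisfies $g_a+g_{xx}/2=0$ and $g(0,0)=\alpha$. Put $\phi_0=\alpha$ and
\begin{equation}
\phi_k=\phi_{k-1}+b_kt_k,\qquad
b_k=\min\left\{\frac{g_x((k-1)/m,\,s_{k-1})}{\sqrt m},\ \frac{\phi_{k-1}}{4\tau},\ \frac{1-\phi_{k-1}}{4\tau}\right\}.
\label{eqn:bet}
\end{equation}

\begin{theorem}
For every $\bl X$ and every $5\le p\le r$, the function $\phi_m$ is a leakage-free test of the hypothesis that $\Psi$ is diagonal, with level exactly $\alpha$.
\label{thm:exact}
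\end{theorem}

\begin{proof}
By Lemma \ref{lem:increment}, each $\phi_k$ lies in $[0,1]$, and under $H$ the sequence is a martingale. Hence $\E[\phi_m]=\alpha$ under $H$. The test depends on $\bl Y$ only through $\mc V_0,\dots,\mc V_p$. These subspaces are unchanged by $\bl Y\mapsto\bl X\bl B^T+\bl Y\bl T$ for nonsingular upper triangular $\bl T$. Since every $\Sigma$ can be written as $\bl T^T\bl T$, the power does not depend on $(\bl B,\Sigma)$.
\end{proof}

\subsection{Asymptotic power}

Consider a sequence of problems with $n\to\infty$ that satisfies the following conditions, for constants $c>0$ and $\eta>0$.
\begin{description}
\item[(C1)] $p\to\infty$ and $p/n\to0$.
\item[(C2)] $\lambda_{\min}(\bl P\circ\bl P)\ge c$ and $\min_id_i\ge c\max_id_i$.
\item[(C3)] $p\|\bl A\|_F^2$ is bounded and $p\|\bl A_{\bl D}\|_F^2/2\to\eta^2$.
\end{description}
No condition is placed on $\Sigma$, and $p$ may grow arbitrarily slowly. The first part of (C2) says that the variances are stably identified from the residuals. It implies $r\ge cn$, because $\bl 1^T(\bl P\circ\bl P)\bl 1=r$.

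Condition (C2) allows designs for which Corollary \ref{cor:few} rules out any test based on one or two columns. For example, let $\bl X$ have independent standard normal entries, with $\limsup q/n<1$. Then $\bl P$ is distributed as the projection onto the columns of an $n\times r$ standard normal matrix $\bl N$, for which
\[
\bl P\circ\bl P\succeq(\bl N\bl N^T\circ\bl N\bl N^T)/\|\bl N\|^4 .
\]
By \citet[Theorem 2.1]{elkaroui_2010}, $\|(\bl N\bl N^T\circ\bl N\bl N^T)/r^2-\bl I-\bl 1\bl 1^T/r\|\to0$ in probability. The design condition thus holds with probability tending to one.

\begin{theorem}
Assume (C1)--(C3), and let $\Psi$ be given by (\ref{eqn:alt}). Then for any $\bl B$ and $\Sigma$,
\[
\E[\phi_m\mid\bl B,\Sigma\otimes\Psi]\to\Phi(\eta-z).
\]
No sequence of level-$\alpha$ tests of $H$ based on $\bl P\bl Y$ has a larger limiting power, even if the tests need not be similar and $\Sigma$ is known.
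\label{thm:efficient}
\end{theorem}

We first prove three lemmas about the behavior of the test at the null value $\Psi=\bl D$. In these we assume (C1)--(C3). By invariance we take $\bl B=\bl 0$, $\Sigma=\bl I$ and $\tr(\bl P\bl D)=r$. The columns $\bl y_j$ of $\bl Y$ are then independent $N_n(\bl 0,\bl D)$ vectors, and $c\le d_i\le1/c$ for all $i$.

\begin{lemma}
$\|\hat{\bl C}-\bl C_{\bl D}\|_F\to0$ in probability.
\label{lem:pilot}
\end{lemma}

\begin{proof}
Let $\bl w_i$ be the $i$th column of $(\bl P\circ\bl P)^{-1}$, and let $\bl W_i=\bl P\diag(\bl w_i)\bl P$. Then $\tr(\bl W_i\bl D)=d_i$ and $\|\bl W_i\|_F^2\le1/c$. Before truncation,
\[
\hat d_i=p_0^{-1}\tr\big(r(\bl R_0^T\bl R_0)^{-1}\,\bl R_0^T\bl W_i\bl R_0\big).
\]
The entries of $\bl R_0^T\bl W_i\bl R_0$ have bounded second moments, and its diagonal entries are independent with mean $d_i$. Also,
\[
\E\|\bl R_0^T\bl R_0/r-\bl I\|_F^2=O(p_0^2/r)=o(1/p_0).
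\]
The event $\mc E=\{\|r(\bl R_0^T\bl R_0)^{-1}-\bl I\|_F\le p_0^{-1/2}\}$ therefore has probability tending to one, and $\E[(\hat d_i-d_i)^21_{\mc E}]=O(1/p_0)$ uniformly in $i$. For large $p$, truncation can only reduce the error.

Let $\Gamma=\hat{\bl D}^{1/2}\bl D^{-1/2}$ and $\delta=p_0^{-1/2}\log p$. Summing over entries shows that for any nonrandom matrix $\bl M$,
\begin{equation}
\|\Gamma\bl M\Gamma-\bl M\|_F+\|\Gamma^{-1}\bl M\Gamma^{-1}-\bl M\|_F=O_P(\delta\|\bl M\|_F).
\label{eqn:gamma}
\end{equation}
The map $\bl M\mapsto\Gamma\bl M\Gamma$ takes $\mc N(\spn(\bl D^{-1/2}\bl X))$ onto $\mc N(\spn(\hat{\bl D}^{-1/2}\bl X))$. The map $\bl M\mapsto\Gamma^{-1}\bl M\Gamma^{-1}$ does the same for their orthogonal complements. By (\ref{eqn:gamma}),
\[
\bl A=\Gamma\bl A_{\bl D}\Gamma+\Gamma^{-1}(\bl A-\bl A_{\bl D})\Gamma^{-1}+O_P(\delta\|\bl A\|_F),
\]
with the error measured in Frobenius norm. Projecting gives $\bl A_{\hat{\bl D}}=\Gamma\bl A_{\bl D}\Gamma+O_P(\delta\|\bl A\|_F)$. The result follows because $\hat{\bl D}^{-1/2}\Gamma=\bl D^{-1/2}$, $\|\hat{\bl D}^{-1}\|\le\log p$, $\delta\log p\to0$ and $\|\bl A\|_F=O(\|\bl A_{\bl D}\|_F)$.
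\end{proof}

Let $\xi_k$ be the average of $\bl y_j^T\bl C_{\bl D}\bl y_j$ over the three columns used at step $k$. The $\xi_k$ are i.i.d., with mean zero, variance one and bounded fourth moment.

The event $\|\hat{\bl C}-\bl C_{\bl D}\|_F>1$ is determined by the pilot columns and has vanishing probability. In the next two lemmas we replace $\hat{\bl C}$ by $\bl C_{\bl D}$ on this event. This makes $\|\hat{\bl C}\|_F$ bounded, preserves Lemma \ref{lem:increment}, and does not affect limits in probability.

\begin{lemma}
$\max_{k\le m}\E[(t_k-\xi_k)^2]\to0$.
\label{lem:linear}
\end{lemma}

\begin{proof}
Fix any sequence of indices $k$, and let $\mc V=\mc V_{p_0+3k-3}$. Let $\bl u_1,\bl u_2$ be the projections onto $\mc V^\perp$ of the first two columns of the $k$th triple, and let $\bl y$ be the third column. Put $\mc Z=\spn\{\bl u_1,\bl u_2\}$, $v=v(\bl u_1,\bl u_2)$ and
\[
\Delta=\bl C_k(\mc Z)/v-\bl C_{\bl D}.
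\]
By Lemma \ref{lem:jacobian}, $t_k-\xi_k$ is the average of $\bl y^T\Delta\bl y$ over rotations of the triple by $\mc O_3$. The matrix $\Delta$ has zero diagonal and is independent of $\bl y$, so Jensen's inequality gives
\[
\E[(t_k-\xi_k)^2]\le\E[(\bl y^T\Delta\bl y)^2]\le2c^{-2}\,\E\|\Delta\|_F^2 .
\]
Since $p/r\to0$, the Gram matrix of $\bl u_1,\bl u_2$ is $r(\bl I+o_P(1))$, and so $r/v\to1$ in probability. Comparison with a product of $\chi$ variables shows that $\E[(r/v)^4]$ is bounded. Hence $\|\Delta\|_F^2$ is uniformly integrable. It now suffices to show that
\begin{enumerate}
\item[(i)] $\|\hat{\bl C}[\mc V+\mc Z]-\bl C_{\bl D}\|_F\to0$ in probability, and
\item[(ii)] (\ref{eqn:trunc}) holds with probability tending to one.
\end{enumerate}

Let $\bl Q$ be the projection matrix of $(\mc V+\mc Z)^\perp$. Then $\bl G=\bl P-\bl Q$ equals $\bl R(\bl R^T\bl R)^{-1}\bl R^T$, where $\bl R$ consists of the first $p_0+3k-1$ columns of $\bl P\bl Y$. With probability tending to one, $\lambda_{\min}(\bl R^T\bl R)\ge cr/2$. It follows that
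\[
\max_iG_{ii}=O_P((p+\log n)/r),\qquad\|\bl G\bl C_{\bl D}\|_F^2=O_P(p/r).
\]
By the Schur product theorem, $\bl Q\circ\bl Q\succeq\bl P\circ\bl P-2\bl P\circ\bl G\succeq\bl P\circ\bl P-2\bl I\circ\bl G$. Thus $\lambda_{\min}(\bl Q\circ\bl Q)\ge c/2$ with probability tending to one.

For any symmetric $\bl C$ we have $\bl C[\mc V+\mc Z]=\bl Q\bl C\bl Q-\bl Q\diag(\bl w)\bl Q$, where $\bl w$ solves $(\bl Q\circ\bl Q)\bl w=\diag(\bl Q\bl C\bl Q)$. On the event just described, this gives
\begin{equation}
\|\bl C[\mc V+\mc Z]-\bl Q\bl C\bl Q\|_F^2\le(2/c)\,|\diag(\bl Q\bl C\bl Q)|^2 .
\label{eqn:correction}
\end{equation}

For (i), take $\bl C=\bl C_{\bl D}$. This matrix has zero diagonal, and $\|\bl Q\bl C\bl Q-\bl C\|_F\le2\|\bl G\bl C\|_F=o_P(1)$. By (\ref{eqn:correction}), $\|\bl C_{\bl D}[\mc V+\mc Z]-\bl C_{\bl D}\|_F=o_P(1)$. Projections are contractions, so (i) follows from Lemma \ref{lem:pilot}.

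For (ii), take $\bl C=\hat{\bl C}[\mc V]$. Given the earlier columns, each $\bl u_a^T\bl C\bl u_b$ with $a,b\in\{1,2\}$ has mean zero and bounded variance. Hence $\|\bl P_{\mc Z}\bl C\bl P_{\mc Z}\|_F=O_P(1/r)$. Next, $\diag(\bl P_{\mc Z}\bl C)$ is a linear combination of the four vectors $\bl u_a\circ(\bl C\bl u_b)$, with coefficients that are $O_P(1/r)$. Each of these vectors has conditional expected squared length at most $3c^{-2}\|\bl C\|_F^2$. Therefore
\[
\diag(\bl Q\bl C\bl Q)=-2\diag(\bl P_{\mc Z}\bl C)+\diag(\bl P_{\mc Z}\bl C\bl P_{\mc Z})
\]
has length $O_P(1/r)$. Finally, $\bl C[\mc V+\mc Z]=\hat{\bl C}[\mc V+\mc Z]$ and $\bl Q\bl C\bl Q=(\bl I-\bl P_{\mc Z})\bl C(\bl I-\bl P_{\mc Z})$. Together with (\ref{eqn:correction}), this shows that both left-hand sides in (\ref{eqn:trunc}) are $O_P(1)$. Since $\tau\to\infty$, (ii) follows.
\end{proof}

\begin{lemma}
Let $S=(\xi_1+\dots+\xi_m)/\sqrt m$. Then $\phi_m-1(S>z)\to0$ in probability.
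\label{lem:hedge}
\end{lemma}

\begin{proof}
The $t_k-\xi_k$ are martingale differences. By Lemma \ref{lem:linear} and Doob's inequality,
\[
\max_{k\le m}\big|s_k-(\xi_1+\dots+\xi_k)/\sqrt m\big|=o_P(1).
\]
Fix $a\in(0,1)$ and let $l=\lfloor am\rfloor$. Then $\max_k|s_k|=O_P(1)$, and $(s_l,s_m)$ converges in distribution to $(W_a,W_1)$ for a standard Brownian motion $W$.

All derivatives of $g$ are bounded on $[0,a]\times\mathbb R$. For $k\le l$, Taylor's theorem and the heat equation give
\[
g(k/m,s_k)-g((k-1)/m,s_{k-1})=\frac{g_x\,t_k}{\sqrt m}+\frac{g_{xx}\,(t_k^2-1)}{2m}+O\Big(\frac{1+|t_k|^3}{m^{3/2}}\Big),
\]
with the derivatives evaluated at $((k-1)/m,s_{k-1})$. The absolute remainders sum to $O(\tau/\sqrt m)$ in expectation. In the middle term we may replace $t_k^2$ by $\xi_k^2$, at a total expected cost of $o(1)$ by Lemma \ref{lem:linear}. The partial sums of the resulting terms form a martingale with variance $O(1/m)$.

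Let $\tilde\phi_k$ be defined by (\ref{eqn:bet}) using only the first term of the minimum. We have shown that
\[
\max_{k\le l}|\tilde\phi_k-g(k/m,s_k)|=o_P(1).
\]
In particular, $\tilde\phi_0,\dots,\tilde\phi_l$ are uniformly bounded away from zero and one in probability. Since $\tau/\sqrt m\to0$, induction on $k$ shows that $\phi_k=\tilde\phi_k$ for all $k\le l$, with probability tending to one. Hence $\phi_l=g(a,s_l)+o_P(1)$.

Because $\phi_k$ is a martingale with values in $[0,1]$, we have $\E|\phi_m-\phi_l|\le2\,\E[\min(\phi_l,1-\phi_l)]$. Combining these facts,
\[
\limsup\,\E|\phi_m-1(S>z)|\le3\,\E|g(a,W_a)-1(W_1>z)| .
\]
The right-hand side tends to zero as $a\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:efficient}]
We keep the normalization used in the lemmas, and put $\bl z_j=\bl D^{-1/2}\bl y_j$. Since $\tr\bl A=0$ and $\|\bl A\|_F=O(p^{-1/2})$, the log likelihood ratio of (\ref{eqn:alt}) to $\Psi=\bl D$ is, under the latter,
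\[
\frac12\sum_{j=1}^p\bl z_j^T\bl A\bl z_j-\frac p4\|\bl A\|_F^2+o_P(1).
\]
Along any subsequence on which $p\|\bl A\|_F^2$ converges, this quantity and $S$ are jointly asymptotically normal. The covariance of $S$ with the leading term is
\[
\sqrt{3m/2}\ \tr(\bl A\bl A_{\bl D})/\|\bl A_{\bl D}\|_F=\sqrt{3m/2}\,\|\bl A_{\bl D}\|_F\to\eta .
\]
By Le Cam's first and third lemmas \citep[chapter 6]{vandervaart_1998}, the alternatives are contiguous to $\Psi=\bl D$, and under them $S$ converges in distribution to $N(\eta,1)$. By contiguity Lemma \ref{lem:hedge} also holds under the alternatives. This gives the limiting power.

For the upper bound, a known $\Sigma$ can be transformed to $\bl I$. Let $\bl P_{\bl D}$ be the projection matrix of $\spn(\bl D^{-1/2}\bl X)^\perp$. Observing $\bl P\bl Y$ is equivalent to observing $\bl P_{\bl D}\bl D^{-1/2}\bl Y$. Under (\ref{eqn:alt}), the columns of this matrix have covariance
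\[
\bl P_{\bl D}(\bl I+\bl A)\bl P_{\bl D}=\bl P_{\bl D}(\bl I+\diag(\bl w))\bl P_{\bl D}+\bl A_{\bl D},
\]
for a vector $\bl w$ with $\|\bl P_{\bl D}\diag(\bl w)\bl P_{\bl D}\|_F\le\|\bl A\|_F$. Since $\bl P\bl D^{1/2}=\bl P\bl D^{1/2}\bl P_{\bl D}$, condition (C2) gives
\[
\sqrt c\,|\bl D\bl w|\le\|\bl P\diag(\bl D\bl w)\bl P\|_F\le\|\bl A\|_F/c\to0 .
\]
Thus $\bl D(\bl I+\diag(\bl w))$ belongs to the null hypothesis for large $n$. On the range of $\bl P_{\bl D}$, its covariance matrix is within $o(1)$ of the identity and differs from that of the alternative by $\bl A_{\bl D}$. The log likelihood ratio for these two simple hypotheses is therefore asymptotically $N(-\eta^2/2,\eta^2)$ under the null. By the Neyman--Pearson lemma, the limiting power of any level-$\alpha$ test is at most $\Phi(\eta-z)$.
\end{proof}

\section{Discussion}

The tests in Theorems \ref{thm:exist} and \ref{thm:exact} depend on the data only through the nested subspaces $\mc V_j$. Suppose that $\bl Y=\bl X\bl B^T+\Psi^{1/2}\bl Z\Sigma^{1/2}$, where $\bl Z$ has full column rank and its distribution is invariant under left multiplication by orthogonal matrices. Then the $\mc V_j$ have the same joint distribution as in the normal model. The level and power of the tests are therefore unchanged for such errors, which include the elliptically contoured models discussed by \citet{hoff_2016}.

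The tests are randomized, although Lemma \ref{lem:hedge} shows that the randomization in $\phi_m$ is asymptotically negligible. The values of $p_0$ and $\tau$ were chosen to keep the proofs short, and we have not studied power in small samples. Other values of these constants, and any other pilot estimate that depends only on $\mc V_{p_0}$, also give an exactly leakage-free test.

Some cases remain open. With two columns and $\Sigma$ unknown, we have not decided whether leakage-free tests exist for generic designs with $q$ between about $n/2$ and $3n/4$. With three or more columns, Corollary \ref{cor:three} leaves two values of $q$ undecided. Finally, Theorem \ref{thm:efficient} concerns local alternatives with $p\to\infty$ and $p/n\to0$. It would be of interest to know the best power of a leakage-free test when $p$ is fixed, or when it is proportional to $n$.

\end{document}
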